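# Draw then Deploy: Optimal Conditional Guarantees for Agent Monitors without an Exchangeable Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor for an autonomous agent is learned once and then reused, so its error rate should be controlled after learning and not only on average. Known guarantees of this kind require independent trajectories or, as in Learn then Bet (Chen et al., 2026), a long exchangeable extension of unobserved trajectories. We show that neither is needed if one conditions on the released monitor and randomizes its calibration. For calibrating a threshold, we solve the resulting minimax problem at every sample size and over all procedures. The optimal threshold is an order statistic whose rank is drawn using *reciprocal* binomial weights. With $n$ trajectories, error level $\delta$ and tail probability $\beta$, the usable part of the error budget is $\delta-c(\beta)\sqrt{\delta(1-\delta)/n}+O(1/n)$ for an explicit $c(\beta)$. As $\beta\to0$, this constant is asymptotic to the one for independent data, and to half the one obtained by holding out data as an extension. Two-sided control costs more: the minimax variance of the conditional error is asymptotically four times its value under independence. Finally, we learn the rule set and certify both error rates on the same trajectories, with no stability assumption.

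## 1. Introduction

A runtime monitor watches a long agent run and decides whether to stop it. If the monitor is a short list of rules with a threshold, an operator can read it before approving it. A bound on the error averaged over training samples then says little, because approval may favor exactly the monitors that err most. The operator needs a bound for the monitor at hand.

Such bounds have been obtained in two ways. The first assumes independent and identically distributed (i.i.d.) data and gives Probably Approximately Correct (PAC) guarantees (Wilks, 1941; Vovk, 2013; Liang and Barber, 2025). The second, due to Chen et al. (2026), allows dependence but assumes that the observed and next trajectories are exchangeable with $m$ further, unobserved ones. Its deviation term has order $\sqrt{1/n+1/m}$, and at $m=1$ it reduces to Markov's inequality. The extension is a real assumption, since it does not follow from exchangeability of the data. This leads to our question: *Can a learned monitor have a conditional guarantee with no extension at all, and what is the exact cost?*

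We answer it by conditioning on the released monitor. Under i.i.d. sampling this is the usual training-conditional guarantee. Under exchangeability alone it is weaker, and randomization makes it attainable. Our contributions are as follows.

1. **A calibration rule (Algorithm 1, Proposition 3).** We find the exact worst-case guarantee of every threshold with a random rank. Reciprocal-binomial ranks attain the large-deviation exponent of the i.i.d. tolerance limit.
2. **Exact optimality (Theorem 4).** A mixture of two such rank laws is optimal among all procedures. We find the sharp constant $c(\beta)$, show that randomization is necessary, and determine the minimax variance of the conditional error.
3. **Learning without stability (Theorem 5).** A randomized scan of a finite rule class certifies false intervention and missed detection on the data used for learning. For large classes and small error levels, its margin approaches the i.i.d. Bonferroni margin.

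## 2. Preliminaries

Write $[n]:=\{1,\dots,n\}$ and $[a]_+:=\max\{a,0\}$. Let $\mathrm{kl}(p,q)$ be the Kullback–Leibler divergence of $\mathrm{Ber}(p)$ from $\mathrm{Ber}(q)$. For a bounded random variable $R$ and $\beta\in(0,1)$, the conditional value at risk (Rockafellar and Uryasev, 2002) is

$$
\mathrm{CVaR}_\beta(R):=\min_u\Big\{u+\frac{\mathbb E[R-u]_+}{\beta}\Big\}
=\max\Big\{\frac{\mathbb E[\varphi R]}{\mathbb E\varphi}:\ 0\le\varphi\le1,\ \mathbb E\varphi\ge\beta\Big\}.\tag{1}
$$

Every ratio on the right is at most every value on the left. Equality holds when $u$ is an upper $\beta$-quantile and $\varphi$ selects the upper $\beta$ fraction of the law of $R$, with fractional weight at an atom. In particular, $\mathrm{CVaR}_\beta(R)\le\delta$ implies $\mathbb P(R>\delta)\le\beta$. Auxiliary lemmas are in Appendix A.

## 3. Problem Statement: Guarantees for the Released Monitor

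We use the setting of Chen et al. (2026). A trajectory $\omega$ has label $Y=1$ if it needed intervention and $Y=0$ otherwise. We observe a vector $\mathbf D_y$ of $n_y$ trajectories from each class. The next trajectory is $\omega_\star$, and $\mathbb P_y$ is the law given that its label is $y$.

**Assumption 1 (Exchangeability without extension).** Under $\mathbb P_y$, the joint law of $(\mathbf D_y,\omega_\star,\mathbf D_{1-y})$ is invariant under permutations of the $n_y+1$ entries of $(\mathbf D_y,\omega_\star)$.

Until Section 7 we consider class 0, drop the subscript, and put $N:=n+1$, with $n\ge2$. Fix a running statistic, such as the prefix average of an OR-of-AND monitor or its betting evidence. The *score* $S$ of a trajectory is the maximum of this statistic over the monitoring window. Intervening when the statistic first exceeds $q$ stops the run exactly when $S>q$.

A *calibrator* $\mathcal A$ is any measurable, possibly randomized, map from $(S_1,\dots,S_n)\in\mathbb R^n$ to a threshold $\widehat q\in[-\infty,\infty]$. Its error indicator and *monitor-conditional error* are

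$$
F:=\mathbf 1\{S_\star>\widehat q\},\qquad \rho:=\mathbb P(F=1\mid\widehat q).
$$

**Definition 2.** Let $\delta,\beta\in(0,1)$. A calibrator is *$(\delta,\beta)$-valid* if $\mathrm{CVaR}_\beta(\rho)\le\delta$ under every exchangeable law of $(S_1,\dots,S_n,S_\star)$.

By (1), validity has a direct meaning. Suppose a reviewer reads the released monitor and approves it with overall probability at least $\beta$. Whatever the reviewer's criterion, the false-intervention rate given approval is at most $\delta$. Validity implies the PAC statement $\mathbb P(\rho>\delta)\le\beta$, and Chen et al. obtain their PAC bound through the same functional.

Lower thresholds detect more failing runs, so a good calibrator uses as much of the budget $\delta$ as it can. Define its *firing rate* $\alpha(\mathcal A)$ as the infimum of $\mathbb P(F=1)$ over exchangeable laws without ties. We seek

$$
\alpha_n^*(\delta,\beta):=\sup\{\alpha(\mathcal A):\mathcal A\text{ is }(\delta,\beta)\text{-valid}\}.
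$$

## 4. Motivation: Draw then Deploy

Let the scores be fixed numbers $x_1>\dots>x_N$ in uniformly random order. The training scores then determine $S_\star$. Given the training data and the threshold, the error is zero or one, whatever the calibrator does. This is why training-conditional bounds need more than Assumption 1.

Conditioning on the threshold alone does not help a fixed rank. The $k$th largest training score is $x_{k+1}$ if the monitor fires and $x_k$ otherwise.

Now release the $K$th largest training score, where $K$ has law $w$ and is kept secret. The value $x_{k+1}$ can arise in two ways. Either $K=k$ and $S_\star$ is among the top $k$ scores, or $K=k+1$ and $S_\star$ is among the bottom $n-k$. Thus

$$
\mathbb P(F=1\mid\widehat q=x_{k+1})=\frac{kw_k}{kw_k+(n-k)w_{k+1}}.
$$

To make this equal to a chosen $u\in(0,1)$, put

$$
b_k:=\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k},\qquad\text{so that}\qquad (1-u)k\,b_{k+1}=u(n-k)\,b_k.\tag{2}
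$$

For $1\le l\le r\le n$, the *reciprocal-binomial law* on $[l,r]$ is

$$
w_k\propto\mathbf 1\{l\le k\le r\}/b_k.\tag{3}
$$

In this example its conditional error is exactly $u$ at $x_{l+1},\dots,x_r$. The error is zero at $x_l$ and one at $x_{r+1}$. If $r$ is near the binomial mode and $l$ is in the tail, the one bad outcome is rare.

Three questions remain.

1. **What holds under every exchangeable law?** Section 5 gives the exact guarantee, allowing ties.
2. **Can another procedure do better?** A calibrator might add noise, round to a grid, or use the spacings of the scores. Section 6 shows that none of these helps.
3. **Can the rules be learned as well?** Section 7 selects the monitor and certifies it on the same data.

Call a law on $\{0,\dots,N\}$ *$u$-elementary* if it has the form (3) or is a point mass at $0$ or $N$. Ranks $0$ and $N$ stand for the thresholds $+\infty$ and $-\infty$. Algorithm 1 uses the quantities $\bar w$ and $\delta_w$ defined in (4) below.

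> **Algorithm 1: Draw then Deploy**
>
> **Input:** scores $S_1,\dots,S_n$ and levels $\delta,\beta$.
>
> **Draw.** Among mixtures $w$ of two $u$-elementary laws with a common $u\in(0,1)$, maximize $\bar w$ subject to $\delta_w(\beta)\le\delta$. Draw $K\sim w$. Release the $K$th largest score as $\widehat q$ and discard $K$.
>
> **Deploy.** Intervene at the first time in the monitoring window at which the running statistic exceeds $\widehat q$.

## 5. Calibrating by a Random Rank

For a law $w$ on $\{0,\dots,N\}$, the *rank calibrator* $\mathcal A_w$ draws $K\sim w$ independently of the data and releases the $K$th largest score. With $w_{N+1}:=0$, define

$$
\begin{gathered}
\bar w:=\frac1N\sum_k kw_k,\qquad
H_w(u):=\frac1N\sum_{k=1}^N\big[(1-u)kw_k-u(n-k)w_{k+1}\big]_+,\\
\delta_w(\beta):=\min_{0\le u\le1}\{u+H_w(u)/\beta\}.
\end{gathered}\tag{4}
$$

**Proposition 3.**

1. We have $\alpha(\mathcal A_w)=\bar w$, and $\mathcal A_w$ is $(\delta,\beta)$-valid if and only if $\delta_w(\beta)\le\delta$.
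2. If $w$ is supported on $[n]$, validity is also equivalent to $\mathbb P(\rho>\delta)\le\beta$ holding under every exchangeable law.
3. The law (3) has $H_w(u)=(1-u)rw_r/N$. If $u=(r-1)/(n-1)\in(0,1)$ and $\epsilon:=(l-1)/(n-1)$, then
$$
\delta_w(\beta)\le u+\frac n\beta\,e^{-(n-1)\,\mathrm{kl}(\epsilon,u)}.
$$

*Proof.* See Appendix B.

By part (2), Definition 2 asks no more of these calibrators than the PAC statement does. In part (3), the released threshold never exceeds the $l$th largest score. For continuous i.i.d. scores, that fixed order statistic has $\mathbb P(\rho>u)=e^{-n\,\mathrm{kl}(\epsilon,u)+o(n)}$. Under exchangeability alone it can have $\rho=1$ with probability $l/N$. Randomly *lowering* the threshold restores the i.i.d. exponent.

## 6. Optimality

Put $\theta:=1/\beta-1$ and $\Psi(x):=\int_0^x(x-z)e^{z^2/2}\,dz$. Since $\Psi$ increases from $0$ to $\infty$, there is a unique $c=c(\beta)>0$ with

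$$
\Psi(c)+\theta\,\Psi(c/\theta)=1/\beta.\tag{5}
$$

**Theorem 4 (Optimal calibration).** Let $\delta,\beta\in(0,1)$.

1. For every $n\ge2$, Algorithm 1 is $(\delta,\beta)$-valid and attains $\alpha_n^*(\delta,\beta)$.
2. For fixed $\delta,\beta$, as $n\to\infty$,
$$
\alpha_n^*(\delta,\beta)=\delta-c(\beta)\sqrt{\frac{\delta(1-\delta)}n}+O(1/n).
$$
A single law of the form (3) attains this expansion. Moreover, $c(\beta)\sim\sqrt{2\log(1/\beta)}$ as $\beta\to0$.
3. Every valid calibrator that is deterministic and permutation-invariant has $\alpha(\mathcal A)\le\beta\delta$.
4. Suppose a calibrator has $\mathbb P(F=1)=\alpha\in(0,1)$ under every exchangeable law without ties. Over these laws,
$$
\sup\operatorname{Var}(\rho)\ge\frac{4(n+2)}{(n+3)^2}\,\alpha(1-\alpha).
$$
If $n$ is odd and $\alpha=2k/(n+1)$ for an integer $k$, equality holds for the $k$th largest score in a uniformly random subsample of size $(n-1)/2$.

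*Proof.* See Appendix C.

A simple way to avoid assuming an extension is to calibrate on a random half of the data and let the other half serve as one. The rank argument of Chen et al. then applies. Part (4) shows that this is exactly optimal in variance. It costs a factor tending to four relative to the i.i.d. value $\alpha(1-\alpha)/(n+2)$.

Part (2) shows that halving is not optimal for one-sided guarantees. Letting $n\to\infty$ and then $\beta\to0$, halving needs four times as many trajectories as Algorithm 1 for the same margin. In the same limit, Algorithm 1 needs no more, to first order, than the usual rule needs under independence.

## 7. Learned Intervention Guarantees

We now use both classes and learn the monitor. A *claim* is a stopping rule together with two error levels. The stopping rule may be any OR-of-AND rule set with a threshold or betting parameters from a finite grid.

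Before seeing the data, fix a list of $M$ claims whose levels $\gamma_{y,j}\in(0,1]$ are nondecreasing in $j$ for each $y$. For example, take $\gamma_{0,j}=\delta$, let $\gamma_{1,j}$ run through $1/n_1,2/n_1,\dots,1$, and pair each level with every stopping rule.

Let $\ell_{0,j}(\omega)$ indicate that rule $j$ intervenes on $\omega$, and put $\ell_{1,j}:=1-\ell_{0,j}$. Let $e_{y,j}$ be the sum of $\ell_{y,j}$ over $\mathbf D_y$. With $N_y:=n_y+1$, define

$$
\begin{gathered}
\kappa:=\frac{\beta}{M\max_yN_y},\qquad L:=\log\frac1{\kappa\beta},\\
G_{y,j}:=1+\sqrt{2\gamma_{y,j}N_yL},\qquad
\Lambda_{y,j}:=\gamma_{y,j}(N_y-2G_{y,j}),\\
f_{y,j}(e):=\min\Big\{L,\ \frac{[\Lambda_{y,j}-1-e]_+^2}{2\Lambda_{y,j}}\Big\},
\end{gathered}
$$

where $f_{y,j}:=0$ if $\Lambda_{y,j}\le0$. The weight of a claim and the accumulated weight are

$$
a_j:=\kappa\exp\Big\{\min_y f_{y,j}(e_{y,j})\Big\},\qquad A_j:=1+\sum_{k\le j}a_k.
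$$

Draw $U$ uniformly from $(0,1)$ and release the first claim $\widehat\jmath$ with $A_{\widehat\jmath}\ge1/U$. If there is none, set $\widehat\jmath=M+1$ and release the rule that never intervenes, with levels $(0,1)$. Write $\rho_y:=\mathbb P_y(\ell_{y,\widehat\jmath}(\omega_\star)=1\mid\widehat\jmath\,)$.

**Theorem 5 (Learned intervention guarantees).** Suppose Assumption 1 holds.

1. For each $y$, under $\mathbb P_y$, we have $\mathrm{CVaR}_\beta(\rho_y-\gamma_{y,\widehat\jmath})\le1/N_y$. In particular,
$$
\mathbb P_y\big(\rho_y>\gamma_{y,\widehat\jmath}+1/N_y\big)\le\beta.
$$
2. If a claim $j$ satisfies, for both $y$,
$$
\frac{e_{y,j}}{N_y}\le\gamma_{y,j}-(1+2\gamma_{y,j})\Big(\sqrt{\frac{2\gamma_{y,j}L}{N_y}}+\frac1{N_y}\Big),
$$
then $\mathbb P(\widehat\jmath\le j\mid\mathbf D_0,\mathbf D_1)\ge1-\beta$.

*Proof.* See Appendix D.

Suppose $\log(n/\beta)\ll\log M\ll n$, with both class sizes equal to $n$. Bonferroni-corrected binomial tests on i.i.d. data then need the margin $\sqrt{2\gamma(1-\gamma)\log M/n}$ to first order. The margin in part (2) is larger by the factor $(1+2\gamma)/\sqrt{1-\gamma}$, which is $1.13$ at $\gamma=0.05$ and tends to one as $\gamma\to0$.

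Theorem 5 removes both the extension and the stability assumption of Chen et al., but it does not subsume their theorem. It conditions on the released claim, depends on $\log M$, and enumerates the list. It would be vacuous at the sample and class sizes of their experiment.

## 8. Numerical Illustration

Table 1 gives the coefficient of $\sqrt{\delta(1-\delta)/n}$ in the unused budget $\delta-\alpha$. Let $c_0(\beta)$ be the $\mathrm{CVaR}_\beta$ of a standard normal variable. The first three rows follow from the normal limits of the beta and beta-binomial laws. The last row solves (5).

**Table 1.** Asymptotic cost of a conditional guarantee. Smaller is better.

| Calibrator | Sampling assumption | Constant | $\beta=0.1$ | $\beta=0.05$ | $\beta=0.01$ |
|---|---|---|---|---|---|
| Fixed rank | i.i.d. | $c_0$ | 1.75 | 2.06 | 2.67 |
| Fixed rank, bound of Chen et al. | extension with $m=n$ | $\sqrt2\,c_0$ | 2.48 | 2.92 | 3.77 |
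| Random half | no extension | $2c_0$ | 3.51 | 4.13 | 5.33 |
| Algorithm 1 | no extension | $c$ | 2.70 | 3.07 | 3.71 |

At $\beta=0.01$, Algorithm 1 needs about half as much data as the random half. Its constant is also smaller than the one obtained by assuming $n$ extra exchangeable trajectories.

## 9. Related Work

The beta law for the conditional error of an order statistic goes back to Wilks (1941), and Vovk (2013) gives its conformal form. Marques F. (2025) derives the beta-binomial law for a finite exchangeable test batch. Bian and Barber (2023) and Liang and Barber (2025) study training-conditional coverage without sample splitting for i.i.d. data. The closest work is Chen et al. (2026), from which we take the setting and the use of CVaR.

Coverage conditional on the threshold appears in online conformal prediction (Bastani et al., 2022), and randomization is classical in calibrated forecasting (Foster and Vohra, 1998). Those guarantees average over many rounds. Allen et al. (2025) obtain calibration under exchangeability for a forecast fitted with the test label included. Papamichalis et al. (2026) randomize a conformal threshold to make it replicable under i.i.d. sampling. To our knowledge, the minimax problem of Section 3 and the law (3) have not been studied.

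Hiding which point was left out is an idea from differential privacy, and Jung et al. (2020) analyze generalization through the posterior given the output. The scan in Section 7 borrows from the exponential mechanism and the sparse vector technique (Dwork and Roth, 2014). It is a counterpart of Learn then Test (Angelopoulos et al., 2025) for exchangeable data. Angelopoulos (2026) controls the marginal risk of such non-monotone selections through stability.

Our reduction to ranks uses Ramsey's theorem in the manner of Moran et al. (1985) and Alon et al. (2019). The interval decomposition is a discrete coarea formula. The bound in Theorem 4(2) uses a test function in the style of Stein's method, and part (4) is a Cramér–Rao-type argument.

## 10. Discussion

A guarantee conditional on the released monitor needs neither independence nor an extension. At high confidence its leading cost is the same as under independence.

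The guarantee depends on what is released: publishing the rank $K$ or the training error count can void it. The lower bounds concern calibrators valid for all real scores, so a score with few possible values may allow better constants. Optimality over all calibrators is proved for Definition 2. Under the PAC statement alone, a calibrator could inflate its firing rate by spending its failure probability on $\widehat q=-\infty$. We do not know whether the factor $(1+2\gamma)/\sqrt{1-\gamma}$ after Theorem 5 can be removed, or whether enumeration can be replaced by local search.

## References

- S. Allen, G. Gavrilopoulos, A. Henzi, G.-R. Kleger, J. Ziegel (2025). In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841.
- N. Alon, R. Livni, M. Malliaris, S. Moran (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.
- A. N. Angelopoulos (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.
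- A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, L. Lei (2025). Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*.
- O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam, A. Roth (2022). Practical adversarial multivalid conformal prediction. *NeurIPS*.
- M. Bian, R. F. Barber (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*.
- Y.-L. Chen, X. L. Chen, P. Herrero-Vidal, X. Yu, B. Song, B. Xu (2026). Learn then Bet: Learning interpretable rules for reliable agent intervention. arXiv:2611.17662.
- C. Dwork, A. Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- D. P. Foster, R. V. Vohra (1998). Asymptotic calibration. *Biometrika*.
- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.
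- R. Liang, R. F. Barber (2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *Annals of Statistics*.
- P. C. Marques F. (2025). Universal distribution of the empirical coverage in split conformal prediction. *Statistics & Probability Letters*.
- S. Moran, M. Snir, U. Manber (1985). Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*.
- M. Papamichalis, R. Ruane, T. Papamichalis (2026). Replicable conformal prediction. arXiv:2608.23638.
- R. T. Rockafellar, S. Uryasev (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*.
- V. Vovk (2013). Conditional validity of inductive conformal predictors. *Machine Learning*.
- S. S. Wilks (1941). Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*.

## Appendix A. Auxiliary Lemmas

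Given $w$, let $K\sim w$ and $I\sim\mathrm{Uniform}[N]$ be independent. Define

$$
F^\circ:=\mathbf 1\{I\le K\},\qquad J:=K+F^\circ,\qquad\rho^\circ:=\mathbb P(F^\circ=1\mid J).
$$

Then $J\ne I$, $F^\circ=\mathbf 1\{J>I\}$ and $\mathbb E\rho^\circ=\bar w$. A *fixed population* is the law of $N$ given distinct numbers in uniformly random order.

**Lemma 6 (Rank model).** For $u\in[0,1]$, $\mathbb E[\rho^\circ-u]_+=H_w(u)$. Under any exchangeable law, $\mathcal A_w$ can be realized together with $(I,K)$ so that $\rho\le\mathbb E[\rho^\circ\mid\widehat q\,]$. Equality holds if there are no ties. For a fixed population, $\rho=\rho^\circ$.

*Proof.* For $k\in[N]$,

$$
\mathbb P(J=k+1,F^\circ=1)=\frac{kw_k}N,\qquad
\mathbb P(J=k+1,F^\circ=0)=\frac{(n-k)w_{k+1}}N.\tag{6}
$$

Also $F^\circ=0$ when $J\le1$. Hence

$$
\mathbb E[\rho^\circ-u]_+=\sum_j\big[\mathbb E\,(F^\circ-u)\mathbf 1\{J=j\}\big]_+=H_w(u).\tag{7}
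$$

Realize the scores as their sorted values $x_1\ge\dots\ge x_N$ in an independent uniform order, with $S_\star=x_I$. Put $x_0:=\infty$ and $x_{N+1}:=-\infty$. Then $\widehat q=x_J$ and $F\le F^\circ$, with equality if there are no ties.

The vector $x$ is independent of $(I,K)$, so $\mathbb E[F^\circ\mid x,J]=\rho^\circ$. Conditioning further on $\widehat q$ gives the comparison. For a fixed population, $\widehat q$ determines $J$. ∎

**Lemma 7 (Reduction to ranks).** For every calibrator there are a law $w$, a sequence of fixed populations, and accompanying measurable maps $\Gamma:[-\infty,\infty]\to\{0,\dots,N+1\}$ such that $(F,\Gamma(\widehat q))$ converges in distribution to $(F^\circ,J)$. If the calibrator is deterministic and permutation-invariant, $w$ is a point mass.

*Proof.* For a set $B'$ of $n$ positive integers, let $\nu_{B'}$ be the law of $\widehat q$ when the calibrator receives $B'$ in uniformly random order. For $B=\{s_1>\dots>s_N\}$, put

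$$
p_k(B):=\nu_{B\setminus\{s_k\}}([-\infty,s_k)).
$$

Fix $\varepsilon>0$ and color $B$ by $(\lfloor p_k(B)/\varepsilon\rfloor)_{k\in[N]}$. By Ramsey's theorem, every finite coloring of the $N$-subsets of an infinite set has an infinite subset whose $N$-subsets share one color. From such a subset choose

$$
t_0>x_1>t_1>\dots>x_N>t_N.
$$

Use the population $\{x_1,\dots,x_N\}$ with $S_\star=x_I$, and let $B_i$ be this set with $x_i$ removed. Define $\Gamma(q):=|\{j:t_j>q\}|$, so that $\Gamma(q)>j$ exactly when $q<t_j$.

Put $p_k:=\nu_{B_N}([-\infty,t_{k-1}))$ for $k\in[N]$, with $p_0:=1$ and $p_{N+1}:=0$. This sequence is nonincreasing. Thus $w_k:=p_k-p_{k+1}$ is a law with $\mathbb P(K\ge k)=p_k$. Since $t_{k-1}$ is the $k$th largest element of $B_N\cup\{t_{k-1}\}$, every $N$-subset $B$ of the chosen points has $|p_k(B)-p_k|\le\varepsilon$.

For $0\le j\le N$, the point $t_j$ has rank $j+\mathbf 1\{i>j\}$ in $B_i\cup\{t_j\}$. Therefore

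$$
\big|\mathbb P(\Gamma(\widehat q)>j\mid I=i)-p_{j+\mathbf 1\{i>j\}}\big|\le\varepsilon.
$$

The definition of $J$ gives $\mathbb P(J>j\mid I=i)=p_{j+\mathbf 1\{i>j\}}$. Hence the laws of $(I,\Gamma(\widehat q))$ and $(I,J)$ are within $O(N\varepsilon)$ in total variation.

If $\Gamma(\widehat q)>I$, then $\widehat q<t_I<x_I$ and $F=1$. If $\Gamma(\widehat q)<I$, then $\widehat q\ge t_{I-1}>x_I$ and $F=0$. The remaining event has probability $O(N\varepsilon)$ because $J\ne I$. So the laws of $(F,\Gamma(\widehat q))$ and $(F^\circ,J)$ are also within $O(N\varepsilon)$. Now let $\varepsilon\to0$ along a sequence on which $w$ converges.

For a deterministic, permutation-invariant calibrator, every $p_k$ is zero or one. Each $w$ is then a point mass, and so is the limit. ∎

**Lemma 8 (Interval decomposition).** Fix $u\in(0,1)$. Every law $w$ is a finite mixture $\sum_a\lambda_aw^{(a)}$ of $u$-elementary laws with $H_w(u)=\sum_a\lambda_aH_{w^{(a)}}(u)$.

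*Proof.* Put $v_k:=b_kw_k$ for $k\in[n]$ and $v_{n+1}:=0$. By (2),

$$
H_w(u)=(1-u)\Big\{w_N+\frac1N\sum_{k=1}^n\frac k{b_k}[v_k-v_{k+1}]_+\Big\}.\tag{8}
$$

For $s>0$, split $\{k\in[n]:v_k>s\}$ into maximal intervals. Let $\mu_{l,r}$ be the Lebesgue measure of those $s$ for which $[l,r]$ is one of them. An index $k$ is a right endpoint exactly when $v_k>s\ge v_{k+1}$. Integrating over $s$ gives

$$
v_k=\sum_{l\le k\le r}\mu_{l,r},\qquad[v_r-v_{r+1}]_+=\sum_{l\le r}\mu_{l,r}.
$$

Let $Z_{l,r}:=\sum_{k=l}^r1/b_k$. By the first identity, $w$ is the mixture with weight $\mu_{l,r}Z_{l,r}$ on the law (3) and weights $w_0,w_N$ on the two point masses.

By (8), these components have $H$-values $(1-u)r/(Nb_rZ_{l,r})$, $0$ and $1-u$. By the second identity, their weighted sum is (8). ∎

**Lemma 9 (Test function).** Let $c$ solve (5). There is a function $g:\mathbb R\to[-1,\theta]$ with Lipschitz derivative such that $g=-1$ on $(-\infty,-c]$, $g=\theta$ on $[c/\theta,\infty)$, and

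$$
g'(z)+zg(z)=\chi(z):=\max\{c,-z,\theta z\}.
$$

*Proof.* On $[-c,c/\theta]$, set

$$
g(z):=e^{-z^2/2}\Big(c\int_{-c}^ze^{s^2/2}\,ds-e^{c^2/2}\Big).
$$

Then $g'+zg=c$ and $g(-c)=-1$. Since $\Psi(x)=x\int_0^xe^{s^2/2}ds-e^{x^2/2}+1$, equation (5) says precisely that $g(c/\theta)=\theta$. The differential equation gives $g'=0$ at both endpoints. Extending $g$ by constants therefore gives a Lipschitz derivative and the stated identity.

On the interval,

$$
\big(e^{z^2/2}(g+1)\big)'=e^{z^2/2}(c+z)\ge0,\qquad
\big(e^{z^2/2}(g-\theta)\big)'=e^{z^2/2}(c-\theta z)\ge0.
$$

The first function vanishes at the left endpoint and the second at the right. Hence $-1\le g\le\theta$. ∎

## Appendix B. Proof of Proposition 3

For part (1), Lemma 6 gives $\mathbb P(F=1)=\bar w$ when there are no ties. With Jensen's inequality, it also gives $\mathbb E[\rho-u]_+\le H_w(u)$ under every exchangeable law. Equality holds for a fixed population. Now apply (1).

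For part (2), validity implies the PAC statement by Section 2. Conversely, suppose $\delta_w(\beta)>\delta$. Here $J\in[N]$. Take a maximizer in (1) for $\rho^\circ$ and mix in a small amount of the constant one. This gives $\varphi:[N]\to[0,1]$ with

$$
p:=\mathbb E\varphi(J)>\beta,\qquad\mathbb E[\varphi(J)F^\circ]>\delta p.
$$

Let $V\sim\mathrm{Uniform}[Q]$ and $\zeta_j\sim\mathrm{Ber}(\varphi(j))$, $j\in[N]$, be independent. Present the strictly decreasing scores $x_j:=2(V-j)+\zeta_j$ in uniformly random order.

For an integer $0\le v\le Q-N$, the event $\{\widehat q=2v+1\}$ equals $\{V=v+J,\ \zeta_J=1\}$. Its probability is $p/Q$, and its intersection with $\{F=1\}$ has probability $\mathbb E[\varphi(J)F^\circ]/Q$. So $\rho>\delta$ on each such event. Hence $\mathbb P(\rho>\delta)\ge p(Q-N+1)/Q$, which exceeds $\beta$ for large $Q$.

For part (3), the formula for $H_w(u)$ follows from (8). If $u=(r-1)/(n-1)$, then (2) shows that $b_r$ is the largest of $b_1,\dots,b_n$, so $b_r\ge1/n$. Also $b_l$ equals $e^{-(n-1)\mathrm{kl}(\epsilon,u)}$ times the corresponding binomial probability with parameter $\epsilon$. Therefore

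$$
H_w(u)\le w_r\le b_l/b_r\le n\,e^{-(n-1)\mathrm{kl}(\epsilon,u)}.\qquad∎
$$

## Appendix C. Proof of Theorem 4

We first reduce to rank calibrators, then optimize over rank laws, and finally treat the variance.

### C.1 Exact Optimality and Deterministic Calibrators

Let $\mathcal A$ be valid, and take $w$ from Lemma 7. Along its sequence of populations, $\mathbb P(F=1)\to\bar w$, so $\alpha(\mathcal A)\le\bar w$. Since $\Gamma(\widehat q)$ is a function of $\widehat q$,

$$
\mathbb E[\rho-u]_+\ge\sum_j\big[\mathbb E\,(F-u)\mathbf 1\{\Gamma(\widehat q)=j\}\big]_+.
$$

By (7), the right side converges to $H_w(u)$ uniformly in $u\in[0,1]$. Validity therefore gives $\delta_w(\beta)\le\delta$. Together with Proposition 3(1), this yields

$$
\alpha_n^*(\delta,\beta)=\max\{\bar w:\delta_w(\beta)\le\delta\}.\tag{9}
$$

The maximum exists because the feasible set is compact and contains the point mass at $0$.

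Let $w$ attain (9), and let $u\le\delta$ attain $\delta_w(\beta)$. Suppose first that $u=0$. Every law has $H_w(0)=\bar w$, so the mixture of the point masses at $0$ and $N$ with the same mean is feasible.

Suppose next that $u>0$. By Lemma 8, $(\bar w,H_w(u))$ lies in the planar convex hull of the corresponding points for the finitely many $u$-elementary laws. Decrease the second coordinate until it reaches the boundary of this polygon. The resulting point is a convex combination of at most two vertices. The associated mixture $w'$ has $\bar w'=\bar w$. Since $H$ is convex in the law, $H_{w'}(u)\le H_w(u)$, so $w'$ is feasible. This proves part (1).

For part (3), Lemma 7 gives a point mass $w$. Then $H_w(u)=(1-u)\bar w$ and $\delta_w(\beta)=\min\{1,\bar w/\beta\}$. As $\delta<1$, we obtain $\alpha(\mathcal A)\le\bar w\le\beta\delta$.

### C.2 The Sharp Constant

Implicit constants below depend only on $\delta$ and $\beta$. By Lemma 6, for every $w$ and $u\in[0,1]$,

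$$
\Sigma_w(u):=u+\frac{H_w(u)}\beta-\bar w
=\mathbb E\big[\theta[\rho^\circ-u]_++[u-\rho^\circ]_+\big].\tag{10}
$$

**A bound for every rank law.** For $u\in[\delta/2,\delta]$, put $\sigma:=\sqrt{Nu(1-u)}$ and $z_k:=(k-Nu)/\sigma$. Take $g$ from Lemma 9. Since $-1\le g\le\theta$,

$$
\begin{aligned}
\Sigma_w(u)&\ge\mathbb E[(\rho^\circ-u)g(z_J)]=\mathbb E[(F^\circ-u)g(z_J)]\\
&=\frac1N\sum_kw_k\big\{(1-u)k\,g(z_{k+1})-u(N-k)\,g(z_k)\big\}.
\end{aligned}\tag{11}
$$

The expression in braces equals

$$
\sigma z_kg(z_k)+(1-u)k\,\{g(z_k+1/\sigma)-g(z_k)\}.
$$

If $z_k\notin[-c-1/\sigma,c/\theta]$, both the difference and $g'(z_k)$ vanish. Otherwise $(1-u)k=\sigma^2+O(\sigma)$, and the difference is $g'(z_k)/\sigma+O(\sigma^{-2})$. In either case the expression is $\sigma\chi(z_k)+O(1)$, uniformly in $k$. The right side of (11) is therefore

$$
\frac\sigma N\,\mathbb E\chi(z_K)+O(1/n)\ \ge\ \frac{c\sigma}N-O(1/n).\tag{12}
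$$

**Attainment.** Take the law (3) with

$$
l=\lfloor Nu-c\sigma\rfloor,\qquad r=\lfloor Nu+c\sigma/\theta\rfloor.
$$

These indices lie in $[n]$ for large $n$, and $l\le J\le r+1$. By (2) and (6):

- if $J=l$, then $\rho^\circ=0$ and $g(z_J)=-1$;
- if $l<J\le r$, then $\rho^\circ=u$;
- if $J=r+1$, then $\rho^\circ=1$ and $g(z_J)=\theta$.

Thus (11) is an equality. Since $c\le\chi(z_K)\le c+1/\sigma$, we get $\Sigma_w(u)=c\sigma/N+O(1/n)$.

It remains to choose $u$. For $l\le k<r$, equation (2) gives

$$
\log\frac{w_{k+1}}{w_k}=\frac{z_k}\sigma+O(\sigma^{-2})=\frac{z_{k+1}^2-z_k^2}2+O(\sigma^{-2}).
$$

There are $O(\sigma)$ such indices, so $w_k\propto e^{z_k^2/2}(1+O(1/\sigma))$. A Riemann sum and Proposition 3(3) now give

$$
H_w(u)=\frac{\eta\sigma}N+O(1/n),\qquad
\eta:=\frac{e^{c^2/(2\theta^2)}}{\int_{-c}^{c/\theta}e^{z^2/2}\,dz}.
$$

Put $s_n:=\sqrt{\delta(1-\delta)/n}$ and $u:=\delta-\eta s_n/\beta-C/n$. For each fixed $C$ and all large $n$, we have $\sigma/N=s_n+O(1/n)$, with an implicit constant independent of $C$. Hence

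$$
u+H_w(u)/\beta=\delta-C/n+O(1/n).
$$

For large enough $C$ this is at most $\delta$, so $\mathcal A_w$ is valid. By (10), its firing rate is $\bar w=\delta-cs_n+O(1/n)$.

**Converse.** Let $w$ attain (9), and let $u$ attain $\delta_w(\beta)$. The construction above gives $\delta-\bar w=O(n^{-1/2})$. By (10),

$$
\delta-\bar w\ge\Sigma_w(u)\ge\theta H_w(u).
$$

Also $\bar w-H_w(u)\le u\le\delta$, because $\bar w-u=\mathbb E(\rho^\circ-u)\le H_w(u)$. It follows that $u=\delta-O(n^{-1/2})$ and $\sigma/N=s_n+O(1/n)$. Equations (11) and (12) give $\delta-\bar w\ge cs_n-O(1/n)$.

Finally, let $\beta\le1/2$, so that $\theta\ge1$. Convexity and $\Psi(0)=0$ give $\theta\Psi(c/\theta)\le\Psi(c)$. By (5), $1/(2\beta)\le\Psi(c)\le1/\beta$. Since $\log\Psi(x)\sim x^2/2$ as $x\to\infty$, we get $c(\beta)\sim\sqrt{2\log(1/\beta)}$. This proves part (2).

### C.3 Variance

Take $w$ from Lemma 7, so that $\bar w=\alpha$. Put $s:=\alpha(1-\alpha)$ and $v:=\operatorname{Var}K$. Since $\mathbb E[F^\circ\mid K]=K/N$,

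$$
x:=\operatorname{Cov}(F^\circ,J)=\frac vN+s,\qquad
\operatorname{Var}J=v+\frac{2v}N+s=(N+2)x-(N+1)s>0.
$$

Along the sequence in Lemma 7, Cauchy–Schwarz gives

$$
\operatorname{Var}\rho\ge\frac{\operatorname{Cov}(F,\Gamma(\widehat q))^2}{\operatorname{Var}\Gamma(\widehat q)}
\longrightarrow\frac{x^2}{(N+2)x-(N+1)s}\ge\frac{4(N+1)s}{(N+2)^2}.
$$

The last inequality is a rearrangement of $\{(N+2)x-2(N+1)s\}^2\ge0$. This proves the lower bound.

The $k$th largest score in a random subsample of size $h$ is a rank calibrator. By Lemma 6, its largest variance over laws without ties is attained at a fixed population. There, $J$ is the $k$th smallest element of a uniform $h$-subset of $[N]$, and $I$ is uniform on the complement. Hence $\rho^\circ=(J-k)/(N-h)$. The negative hypergeometric moments are

$$
\mathbb EJ=\frac{k(N+1)}{h+1},\qquad
\operatorname{Var}J=\frac{k(h+1-k)(N+1)(N-h)}{(h+1)^2(h+2)}.
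$$

They give $\alpha=k/(h+1)$ and $\operatorname{Var}\rho^\circ=s(N+1)/\{(N-h)(h+2)\}$. For $h=(n-1)/2$, both factors in the denominator equal $(N+2)/2$, and the lower bound is attained. ∎

## Appendix D. Proof of Theorem 5

For $j\le M$, the selection rule satisfies

$$
\mathbb P(\widehat\jmath>j\mid\mathbf D_0,\mathbf D_1)=\frac1{A_j},\qquad
\mathbb P(\widehat\jmath=j\mid\mathbf D_0,\mathbf D_1)=\frac{a_j}{A_{j-1}A_j}.\tag{13}
$$

The hypothesis of part (2) says that $e_{y,j}\le\Lambda_{y,j}-G_{y,j}$ for both $y$. Then $\Lambda_{y,j}>0$ and

$$
\Lambda_{y,j}-1-e_{y,j}\ge\sqrt{2\gamma_{y,j}N_yL}\ge\sqrt{2\Lambda_{y,j}L}.
$$

So $a_j=\kappa e^L=1/\beta$, and (13) proves part (2).

For part (1), fix $y$ and drop that subscript. Apply an independent uniform permutation to $(\mathbf D_y,\omega_\star)$, which preserves the joint law by Assumption 1. Condition on $\mathbf D_{1-y}$ and on the $N$ unpermuted trajectories. The index $I$ of the next trajectory is then uniform on $[N]$.

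Write $\ell_j(i)$ for the error of rule $j$ on trajectory $i$, and put $C_j:=\sum_{i\le N}\ell_j(i)$. When $I=i$, the observed error count is $C_j-\ell_j(i)$.

**Step 1: the effect of removing one trajectory.** Let $\tilde f_j(e):=\min\{f_{y,j}(e),f_{1-y,j}(e_{1-y,j})\}$, whose second entry is now a constant. Put

$$
\bar a_j:=\kappa e^{\tilde f_j(C_j)},\qquad
\bar A_j:=1+\sum_{k\le j}\bar a_k,\qquad
R_j:=e^{\tilde f_j(C_j-1)-\tilde f_j(C_j)}\ge1.
$$

When $I=i$, the weight of claim $j$ is $a_j=\bar a_j\{1+(R_j-1)\ell_j(i)\}$.

If $C_j\ge\Lambda_j$, then $\tilde f_j(C_j-1)=\tilde f_j(C_j)=0$. In this case $R_j=1$ and $a_j=\kappa$.

If $C_j<\Lambda_j$, the quadratic in $f_{y,j}$ has slope at most $(\Lambda_j-C_j)/\Lambda_j$ in absolute value on $[C_j-1,C_j]$. Truncation by a constant does not enlarge increments. Using $xe^{1-x}\le1$, we get

$$
C_jR_j\le C_je^{1-C_j/\Lambda_j}\le\Lambda_j.\tag{14}
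$$

Moreover, $R_j>1$ requires $f_{y,j}(C_j)<L$, and therefore $\Lambda_j-C_j<1+\sqrt{2\Lambda_jL}\le G_j$. Together with (14), this shows that every $j\le M$ satisfies

$$
C_j(R_j-1)\le G_j.\tag{15}
$$

**Step 2: claims with $C_j<\Lambda_j$.** Fix such a claim and put

$$
\pi_j:=\frac{\bar a_j}{\bar A_{j-1}\bar A_j},\qquad
x_i:=\frac1{\bar A_{j-1}}\sum_{k<j}\bar a_k(R_k-1)\ell_k(i)\ge0.
$$

Since $G_k\le G_j$ for $k<j$, inequality (15) gives $\sum_ix_i\le G_j$.

If $\ell_j(i)=1$, then (13) and $A_k\ge\bar A_k$ give $\mathbb P(\widehat\jmath=j\mid I=i)\le R_j\pi_j$.

If $\ell_j(i)=0$, then $A_{j-1}=(1+x_i)\bar A_{j-1}$ and $A_j\le(1+x_i)\bar A_j$. Hence

$$
\mathbb P(\widehat\jmath=j\mid I=i)\ge\pi_j(1+x_i)^{-2}\ge\pi_j(1-2x_i).
$$

Summing over $i$ and using $\Lambda_j=\gamma_j(N-2G_j)$,

$$
\begin{aligned}
\sum_i(\ell_j(i)-\gamma_j)\,\mathbb P(\widehat\jmath=j\mid I=i)
&\le\pi_j\{(1-\gamma_j)C_jR_j-\gamma_j(N-C_j-2G_j)\}\\
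&\le\pi_j(C_jR_j-\Lambda_j)\le0,
\end{aligned}
$$

where the last step is (14).

**Step 3: averaging.** A claim with $C_j\ge\Lambda_j$ is selected with probability at most $\kappa$, whatever the value of $I$. Combining this with Step 2 and removing the conditioning gives, for every $j\le M$,

$$
\mathbb E_y\big[(\ell_{y,j}(\omega_\star)-\gamma_{y,j})\mathbf 1\{\widehat\jmath=j\}\big]\le\kappa.
$$

For $j=M+1$ the left side is zero. Therefore

$$
\mathbb E_y[\rho_y-\gamma_{y,\widehat\jmath}]_+
=\sum_j\Big[\mathbb E_y\,(\ell_{y,j}(\omega_\star)-\gamma_{y,j})\mathbf 1\{\widehat\jmath=j\}\Big]_+
\le M\kappa\le\frac\beta{N_y}.
$$

Taking $u=0$ in (1) proves part (1). ∎
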